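# The Exact Maximum Error of Locally Differentially Private Frequency Estimation for Large Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the leading constant of the smallest maximum error with which an $\epsilon$-locally-differentially-private (LDP) protocol can estimate all frequencies of a dataset. For $n$ clients, fixed $\epsilon$, and any dictionary size $d\to\infty$ with $\ln d=o(n)$, the error is

$$
(1+o(1))\,\frac{e^{\epsilon/2}}{e^\epsilon-1}\cdot\frac{\sqrt{2\ln d}+\sqrt{2\ln\min\{d,\sqrt n\}}}{\sqrt n}.
$$

Previously, only its order was known. The lower bound covers all estimators and all fully interactive protocols, and any smaller constant fails with probability tending to one. A one-round Count-Mean Sketch (CMS) with a nonlinear decoder attains the bound without shared randomness. We also attain it, up to any fixed factor above one, in server time nearly linear in $n$, however large the dictionary is. The same results give the sharp threshold for finding heavy hitters.

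## 1 Introduction

An analyst who estimates frequencies over a large dictionary rarely knows in advance which values matter. The analyst looks at the largest estimates, and a single absent value with a large estimate is a false discovery. The relevant measure of precision is then the maximum error over the dictionary, which is the radius of a confidence interval valid for all values at once. It is also the standard measure for private heavy hitters.

Pan [1] compared LDP frequency estimators by their leading constants and optimized CMS with randomized response (OCMS+RR). That work found two different hash ranges. The range $1+e^{\epsilon/2}$ minimizes the worst-case mean squared error (MSE) of one estimate, and $1+e^\epsilon$ minimizes the $l_2$ loss. It recommends the former for worst-case precision and confidence intervals. This raises three questions about the maximum error. What is its best constant over all protocols? Does some CMS attain it? Can it be attained when the dictionary is too large to enumerate?

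We answer all three. Define

$$
\sigma=\frac{2e^{\epsilon/2}}{e^\epsilon-1},\qquad
\alpha_0=\sigma\sqrt{\frac{2\ln d}{n}},\qquad
K=\min\Bigl\{d,\frac1{\alpha_0}\Bigr\},
$$

$$
\alpha_1=\sigma\sqrt{\frac{2\ln K}{n}},\qquad
\rho=\frac{\alpha_0+\alpha_1}{2}. \tag{1}
$$

Since $\ln K=\ln\min\{d,\sqrt n\}+O(\ln\ln d)$, the formula in the abstract equals $(1+o(1))\rho$.

**Main Theorem.** *Fix $\epsilon>0$, and let $n,d\to\infty$ with $\ln d=o(n)$. Then*

$$
\inf_{\text{protocols}}\ \max_{\text{datasets}}\ E\Bigl[\max_{x\in[d]}|\hat f(x)-f(x)|\Bigr]=(1+o(1))\rho .
$$

*The infimum may range over all fully interactive $\epsilon$-LDP protocols, or only over one-round protocols without shared randomness. Moreover, for every fixed $\gamma>0$, some $\epsilon$-LDP protocol with server time $n\,\mathrm{polylog}(n)$ has maximum error at most $(1+\gamma)\rho$ with probability $1-o(1)$ on every dataset.*

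The formula has a simple reading. Among $d$ absent values, noise makes some appear to have frequency $\alpha_0$. Among about $K$ frequent values, noise makes some lose $\alpha_1$. Frequency zero can therefore be confused with frequency $\alpha_0+\alpha_1$, and the best answer is the midpoint. The lower bound shows that no correlation between estimates and no adaptive questioning removes this confusion.

Section 3 gives the lower bound, Section 4 the matching CMS, and Section 5 the fast protocols. Section 6 compares constants and states the limits of the results.

### 1.1 Previous Work

Hsu, Khanna and Roth [2] introduced LDP heavy hitters. Bassily and Smith [3] proved that the optimal one-round maximum error is $\Theta(\epsilon^{-1}\sqrt{\ln d/n})$ for $\epsilon=O(1)$, and combined hashing with error-correcting codes to avoid enumeration. Bassily et al. [4] obtained nearly linear server time, and Bun, Nelson and Stemmer [5] obtained it with order-optimal error. Acharya and Sun [6] reached the optimal order without shared randomness. Canonne and Gentle [7] studied large $\epsilon$. These results leave constant factors between their upper and lower bounds.

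Leading constants are known for other losses. Ye and Barg [8] and Pan [9] established them for losses such as $l_1$ and $l_2$. The variance $\sigma^2$ appears in optimized local hashing [10]. Duchi and Rogers [11] and Barnes, Chen and Özgür [12] developed lower bounds for interactive protocols, and our Lemma 3.1 is a Fisher information calculation of the kind used in [12]. To our knowledge, the leading constant of the maximum error was unknown even for one round and unlimited computation.

Several ingredients are borrowed. A sum of two square roots, as in (1), is familiar from support recovery in Gaussian noise [13], where the observation model is given and cannot be designed. Our client mechanism is essentially the pairwise-independent RAPPOR of Feldman and Talwar [14], written as a CMS, and its evaluation by dynamic programming follows [15]. Section 5.1 combines the buckets of [3] with Forney's concatenation [16]. Section 5.2 adapts the idea behind Horstein's feedback coding [17]. Our contributions are the lower bound and the protocols that meet its constant.

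## 2 Background

### 2.1 Local Differential Privacy

Client $i$ holds $X^{(i)}\in[d]$. In a fully interactive protocol, the server may question any client any number of times. Each reply depends on the public history and on that client's value and private coins. The transcript $T$ contains all messages, the public coins, and the server's coins.

**Definition 2.1.** A protocol is $\epsilon$-LDP if $\Pr(T=t\mid\mathbf X)\le e^\epsilon\Pr(T=t\mid\mathbf X')$ for every $t$ and all datasets $\mathbf X,\mathbf X'$ that differ at one client.

We write the proofs for countable transcripts. In general, probabilities are replaced by densities with respect to the law of $T$ under one fixed dataset.

**Property 2.1.** For every possible transcript $t$, there are positive functions $\pi_i^t$ such that

$$
\Pr(T=t\mid\mathbf X)=\prod_{i=1}^n\pi_i^t(X^{(i)}),\qquad \pi_i^t(x)\le e^\epsilon\pi_i^t(x')\quad\text{for all }x,x'.
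$$

Proof: The transcript is $t$ exactly when every party, given the incoming messages in $t$, acts as recorded in $t$. These events involve independent coins, which gives the product. Absorb the server's factor into $\pi_1^t$. Changing one value and applying Definition 2.1 gives positivity and the ratio bound. ∎

### 2.2 Frequency Estimation

Let $f(x)$ be the fraction of clients holding $x$. An estimator $\hat f$ is any function of $T$, and its loss is

$$
l_\infty(\hat f)=\max_{\mathbf X}E\|\hat f-f\|_\infty .
$$

Throughout, $\epsilon$ is fixed, $d=d(n)\to\infty$, and $\ln d=o(n)$. Hence

$$
\alpha_0\to0,\qquad K\to\infty,\qquad \alpha_1\le\rho\le\alpha_0\le2\rho .
$$

We fix an arbitrary $\gamma\in(0,1/2)$ and put $\eta=\gamma/100$. Asymptotic notation may depend on $\epsilon$ and $\gamma$, but is uniform over datasets and protocols. "With high probability" means with probability $1-o(1)$. Time counts arithmetic operations, and $\tilde O$ hides powers of $\log n$.

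## 3 Lower Bound for Every Protocol

### 3.1 Information in a Transcript

Suppose that the clients' values are drawn independently from a distribution $\theta$, and let $P_\theta$ be the law of $T$. For a transcript $t$, define

$$
r_i(x)=\frac{\pi_i^t(x)}{\sum_{x'}\theta(x')\pi_i^t(x')}-1,\qquad
Z(x)=\sum_i r_i(x),\qquad V(x)=\sum_i r_i(x)^2 .
$$

Let $\mathbf e_x$ be the point mass at $x$. Property 2.1 gives $|r_i(x)|\le e^\epsilon-1$. Whenever $\theta'=\theta+\tau(\mathbf e_x-\theta)$ is a distribution, it also gives

$$
P_{\theta'}(t)=P_\theta(t)\prod_i\bigl(1+\tau r_i(x)\bigr). \tag{2}
$$

**Lemma 3.1.** *Every transcript satisfies $\sum_x\theta(x)V(x)\le n/\sigma^2$. In addition, $E_\theta\sum_x\theta(x)Z(x)^2\le n/\sigma^2$.*

Proof: Fix $i$ and $t$. The numbers $1+r_i(x)$ lie in an interval $[c,ce^\epsilon]$ and have $\theta$-mean one. Averaging $(1+r_i-c)(ce^\epsilon-1-r_i)\ge0$ gives

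$$
\sum_x\theta(x)r_i(x)^2\le(1-c)(ce^\epsilon-1)\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}=\frac1{\sigma^2}.
$$

Summing over $i$ proves the first claim.

Next, $P_\theta(t)(1+r_i(x))$ is the law of $T$ when client $i$ holds $x$ and the others are drawn from $\theta$. Likewise, for $i\ne j$, $P_\theta(t)(1+r_i(x))(1+r_j(x))$ is its law when both hold $x$. Both laws sum to one, so $E_\theta[r_i(x)]=E_\theta[r_i(x)r_j(x)]=0$. Therefore $E_\theta Z(x)^2=E_\theta V(x)$, and the second claim follows. ∎

### 3.2 The Exact Constant

**Theorem 3.1.** *For every fully interactive $\epsilon$-LDP protocol and every estimator, there is a dataset on which $\|\hat f-f\|_\infty\ge(1-2\gamma)\rho$ with high probability.*

The theorem is proven in Appendix A. There are two obstacles. Lemma 3.1 controls only an average over values, so an interactive protocol could concentrate its information on the few doubtful ones. Also, a large expected number of mistakes does not imply that a mistake is likely, since the protocol could make all its mistakes together.

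We use three frequency levels, with nearly all clients holding values of the middle level. The low level is about $\alpha_0$ below it, and the high level is about $\alpha_1$ above it. Lemma 3.1 then forces many middle values to be poorly measured. Whatever the estimator says about such a value, either lowering or raising it turns the answer into a mistake. Starting from an outcome without mistakes, each such switch produces an outcome with exactly one, so the switch can be undone. Counting switches shows that outcomes without mistakes have vanishing probability.

## 4 Optimizing CMS for the Maximum Error

### 4.1 The Sketch

Let $m\le\ln n$ be a prime that tends to infinity arbitrarily slowly. Let $I\subset\mathbb F_m$ be a fixed set of $\lceil m/(e^\epsilon+1)\rceil$ elements. To sketch a domain of size $D$, embed it in $\mathbb F_m^k$ with $k=\lceil\log_mD\rceil$. A client holding $v$ proceeds as follows:

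1. Sample a uniform hash vector $h\in\mathbb F_m^k$.
2. Sample $\xi\in\mathbb F_m$, giving relative weight $e^\epsilon$ to each element of $I$ and weight one to each other element.
3. Report $h$ and $z=\langle h,v\rangle+\xi$.

The report is $\epsilon$-LDP. If $I$ had one element, the perturbation would be randomized response. A larger $I$ lets the effective hash range $m/|I|$ approach $1+e^\epsilon$ even when that number is not an integer.

A report *supports* $v'$ if $z-\langle h,v'\rangle\in I$. This has probability $p=|I|/m$ when $v'\ne v$, and $q=pe^\epsilon/(1-p+pe^\epsilon)$ when $v'=v$. The estimated count is

$$
S(v')=\sum_i\frac{\mathbf 1\{\text{report }i\text{ supports }v'\}-p}{q-p}.
$$

**Lemma 4.1.** *Suppose that $N$ clients report and $c$ of them hold $v$. Then $E\,S(v)=c$. For a constant $C_0$ and $\mathcal V=(1+o(1))\sigma^2N+C_0c$, we have $Var(S(v))\le\mathcal V$ and*

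$$
\Pr(|S(v)-c|\ge y)\le2\exp\Bigl(-\frac{y^2}{2\mathcal V+C_0y}\Bigr)\quad\text{for all }y>0, \tag{3}
$$

$$
\ln E\,e^{\lambda(S(v)-c)}\le(1+o(1))\frac{\lambda^2\mathcal V}{2}\quad\text{if }\lambda\to0. \tag{4}
$$

*All $D$ counts can be computed in $O(kN+km^3D)$ operations.*

Proof: Since $p\to1/(e^\epsilon+1)$ and $q\to1/2$, the summands are bounded. They are independent, with mean one for holders and zero for other clients. The variance for another client is $p(1-p)/(q-p)^2\to\sigma^2$. Bernstein's inequality and its moment generating function bound give (3) and (4).

For the computation, tabulate the reports by $(h,z)$. For $j=1,\dots,k$, replace the index $h_j$ by $v_j$: the new entry at $(v_j,z)$ is the sum over $h_j$ of the old entries at $(h_j,z+h_jv_j)$. The final table counts the reports with each value of $z-\langle h,v\rangle$. Each pass takes $m^{k+2}\le m^3D$ additions. ∎

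### 4.2 The Decoder

All our protocols produce a list $L$ and estimates $\tilde f(x)$ for $x\in L$. They then answer

$$
\hat f(x)=\begin{cases}\tilde f(x)&x\in L,\\ \rho&x\notin L.\end{cases} \tag{5}
$$

The default answer is $\rho$ because an unlisted value may have any frequency from zero to about $2\rho$.

Let $H=\{x:f(x)\ge\eta\alpha_0\}$, so that $|H|\le K/\eta$. We call $(L,\tilde f)$ *accurate* if:

- **(A)** $L\subseteq H$;
- **(B)** $L$ contains every $x$ with $f(x)\ge2(1+2\gamma)\rho$;
- **(C)** $|\tilde f(x)-f(x)|\le(1+2\gamma)\rho$ for every $x\in L$.

An accurate output gives $\|\hat f-f\|_\infty\le(1+4\gamma)\rho$.

**Theorem 4.1.** *Let all clients sketch their values. Put $\tilde f=S/n$ and $L=\{x:\tilde f(x)\ge(1+\gamma)\alpha_0\}$. On every dataset, the output is accurate with high probability. Moreover,*

$$
l_\infty(\hat f)\le(1+2\gamma+o(1))\rho .
$$

The theorem is proven in Appendix B. Since $\gamma$ is arbitrary, Theorems 3.1 and 4.1 establish the formula in the Main Theorem.

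**Corollary 4.1.** *Let $d\ge\sqrt n$. Consider listing every value of frequency at least $\phi$ and no absent value. If $\phi\ge(1+2\gamma)(\alpha_0+\alpha_1)$, a one-round protocol succeeds with high probability on every dataset. If $\phi\le(1-2\gamma)(\alpha_0+\alpha_1)$, every fully interactive protocol fails with high probability on some dataset.*

The first claim follows from (A) and (B). The second is proven at the end of Appendix A.

## 5 Implementation in Nearly Linear Time

Theorem 4.1 evaluates the whole dictionary. The next theorem removes that cost and completes the Main Theorem.

**Theorem 5.1.** *There is an $\epsilon$-LDP protocol with server time $\tilde O(n)$ whose output is accurate with high probability on every dataset. Each client sends one message of $O(\log n)$ bits. For a constant $C=C(\epsilon,\gamma)$, the protocol uses one round if $d\le n$ or $d\ge n^C$, and $O(\log n)$ rounds otherwise.*

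For $d\le n$, this follows from Lemma 4.1 and Theorem 4.1. The other cases are given below and proven in Appendices C and D. In both, each client is assigned to a group independently of its value and runs the sketch once, so privacy is immediate.

### 5.1 Very Large Dictionaries

Assume $d\ge n^C$. We use the following result of Spielman [18] and Guruswami and Indyk [19]. For every rate below one, there are binary codes of at least that rate that can be encoded in linear time and decoded in linear time from a positive constant fraction of errors. Padding, after cutting the message into boundedly many pieces if necessary, accommodates every large message length.

Thus we can encode $x$ by at most $(1+\eta)\log_2d$ bits and correct a fraction $\delta=\delta(\eta)>0$ of errors. Group these bits into symbols $c_1(x),\dots,c_R(x)\in[Q]$, where $Q$ is a large constant power of two. Then

$$
\ln d\le R\ln Q\le(1+\eta)\ln d. \tag{6}
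$$

Let $G=\lceil\ln n/\alpha_0^2\rceil$. Publish independent hash functions $g,g_1,g_2:[d]\to[G]$, each with collision probability at most $2/G$. Polynomial hashing provides them with $O(\log n)$-bit seeds and $\tilde O(\log d)$ evaluation time.

1. Each client independently joins one group. Two *check groups* have probability $\eta$ each, and $R$ *code groups* have probability $(1-2\eta)/R$ each.
2. In code group $j$, a client holding $x$ sketches $(g(x),c_j(x))$. In check group $a\in\{1,2\}$, it sketches $g_a(x)$.
3. For each bucket in $[G]$ and each code group, the server selects the symbol with the largest estimated count. It decodes these $R$ symbols, obtaining at most one candidate per bucket.
4. For each candidate, put $\tilde f(x)=\min_a S^{(a)}(g_a(x))/(\eta n)$, where $S^{(a)}$ is the sketch of check group $a$. List the candidates with $\tilde f(x)\ge3\eta\alpha_0$.

Each symbol competes only with the $Q-1$ other symbols in its bucket. This is why splitting the clients into groups preserves the leading constant.

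### 5.2 Polynomial Dictionaries

Assume $n<d<n^C$. Here $\alpha_1$ is comparable to $\alpha_0$, so the protocol must preserve both terms.

Pad $d$ to a power of two, which changes $\rho$ by a factor $1+o(1)$. Relabel the dictionary by a public random affine bijection of $\mathbb F_d$. Divide it into $G$ equal dyadic intervals, called *buckets*, with $n/2\le G\le n$. Two distinct values share a bucket with probability at most $1/G$. Put

$$
R=\lceil\ln d\rceil,\qquad \ell=\frac{\ln d}{R},\qquad \lambda=\frac{\alpha_0}{\sigma^2}.
$$

The server maintains a partition into dyadic *cells*, initially the buckets. Every value has a weight, initially one, and weights are constant within each cell. Each client independently joins one of $R$ rounds, chosen uniformly. Round $j$ operates as follows:

1. While a non-singleton cell has total weight above $d\alpha_0$, halve that cell. Publish the splits. Abort if there are more than $2n$ cells.
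2. The clients of round $j$ sketch the indices of their cells, giving counts $S_j$.
3. Multiply the weight of each value in cell $c$ by
$$
\min\bigl\{R,\ \exp\bigl(\lambda S_j(c)-(1+5\eta)\ell\bigr)\bigr\}.
$$

At the end, list the singleton cells of weight at least $d^{1+\eta}$. Put $\tilde f(x)=\frac1n\sum_jS_j(\mathrm{cell}_j(x))$.

No value is ever discarded, so a frequent value can recover from bad early rounds. Its fate depends essentially on its total noise, as in Theorem 4.1.

## 6 Discussion

### 6.1 Precision and Communication Cost

The table lists the coefficient of $\sqrt{\ln d/n}$ in the maximum error. The two OCMS+RR rows are the radii given by a union bound with the variances in [1], ignoring the rounding of the hash range.

| Method | $\epsilon=1$ | $\epsilon=4$ |
|---|---|---|
| Hadamard Response, bound in [6] | 8.66 | 4.15 |
| OCMS+RR optimized for MSE | 2.80 | 0.602 |
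| OCMS+RR optimized for $l_2$ | 2.71 | 0.390 |
| **Optimum, $d\le\sqrt n$** | **2.71** | **0.390** |
| **Optimum, $d=n$** | **2.32** | **0.333** |
| **Optimum, $d=n^{\omega(1)}$** | **1.36** | **0.195** |

Although the maximum error is a worst-case criterion, it is optimized by the hash range that [1] selects for $l_2$. That range gives larger variance to values of constant frequency, but there are too few such values to determine the maximum. For superpolynomial dictionaries, decoder (5) gains a further factor of two.

The protocol of Theorem 4.1 sends $\log_2d+O(\log m)$ bits per client. The protocols of Sections 5.1 and 5.2 send $O(\log n)$ bits per client and share $O(\log n)$ random bits. The latter also publishes $\tilde O(\sqrt n)$ splits with high probability.

### 6.2 Scope

The results are asymptotic, and the constants $Q$ and $C$ are large. We do not claim that the fast protocols outperform deployed ones at present dataset sizes. We also do not optimize the rate at which the failure probability vanishes, or treat $\epsilon$ growing with $n$.

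For $n<d<n^C$, one round attains the optimum in time $\tilde O(d)$, and $O(\log n)$ rounds attain it in time $\tilde O(n)$. Whether one round and nearly linear time suffice together in this range remains open.

## 7 Conclusion

This paper identifies the optimal maximum error of LDP frequency estimation, including its leading constant, for every growing subexponential dictionary. Neither interaction nor shared randomness improves on a CMS with effective hash range $1+e^\epsilon$ and a midpoint decoder. That precision can be approached in time nearly linear in the number of clients, without enumerating the dictionary.

## Appendix A: Proof of Theorem 3.1

**The random dataset.** Put

$$
a_0=(1-\gamma)\alpha_0,\qquad a_1=(1-\gamma)\alpha_1,\qquad b=\max\{a_0,1/d\},\qquad M=1/b .
$$

Then $K\le M\le d$, $a_1\le a_0\le b$, and $b\to0$. Independently for each $x$, draw a weight $w(x)$:

| Level | Weight | Probability |
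|---|---|---|
| high | $b+a_1$ | $\eta M/d$ |
| middle | $b$ | $(1-2\eta)M/d$ |
| low | $b-a_0$ | $1-(1-\eta)M/d\ \ge\eta$ |

Let $W=\sum_xw(x)$ and $\theta=w/W$, with $\theta$ uniform if $W=0$. Draw the clients' values independently from $\theta$.

Call $w$ *regular* if its middle weights sum to a number in $[1-3\eta,1-\eta]$ and its other weights sum to at most $4\eta$. The first sum has mean $1-2\eta$. The second has mean at most $3\eta$, because low weights vanish unless $M=d$. Both have variance $O(b)$. So $w$ is regular with high probability, and then $|W-1|\le3\eta$.

**Step 1: a mistake implies a large error.** For regular $w$, we have $b|W-1|\le3\eta a_0$. This is immediate if $b=a_0$. If $b=1/d$, at most $3\eta d$ weights differ from $b$, each by at most $a_0$, which gives the same bound. Consequently,

$$
\|\theta-w\|_\infty\le 2b|W-1|/W\le7\eta a_0 .
$$

Also $\theta(x)\le3b$ for all $x$, so Bernstein's inequality gives

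$$
\Pr\bigl(\|f-\theta\|_\infty>\eta a_0\mid w\bigr)\le2d\exp\bigl(-\Omega(na_0^2/b)\bigr)=o(1),
$$

since $na_0^2=\Theta(\ln d)$ and $b\to0$. With high probability, therefore,

$$
\|f-w\|_\infty\le8\eta a_0. \tag{7}
$$

Let $L=\{x:\hat f(x)>b+(a_1-a_0)/2\}$. Call $x$ a *mistake* if it is low and belongs to $L$, or is high and does not. The cutoff is at distance $(1-\gamma)\rho$ from both the low and the high weight. Under (7), any mistake thus has error at least $(1-\gamma)\rho-8\eta a_0\ge(1-2\gamma)\rho$.

It remains to show that a mistake occurs with high probability. From now on, we use only that $L$ is determined by the transcript.

**Step 2: many middle values are poorly measured.** Given $(w,t)$, call $x$ *flexible* if it is middle and

$$
V(x)\le(1+\gamma/2)\frac n{\sigma^2},\qquad Z(x)^2\le\sqrt{\ln K}\,\frac n{\sigma^2}.
$$

By Lemma 3.1 and Markov's inequality, the values satisfying the first inequality always have $\theta$-mass at least $\gamma/(2+\gamma)\ge0.4\gamma$. Those violating the second have expected $\theta$-mass at most $1/\sqrt{\ln K}$, and hence mass at most $0.05\gamma$ with high probability. For regular $w$, the non-middle values have mass at most $5\eta=0.05\gamma$.

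The flexible values therefore have mass at least $0.3\gamma$ with high probability, and each has mass $b/W\le1.02/M$. Call $(w,t)$ *typical* if $w$ is regular and at least $\gamma M/4$ values are flexible. We have shown that $(w,T)$ is typical with high probability.

**Step 3: switching one value.** Fix a typical $(w,t)$ and a flexible $x$. Form $w'$ by making $x$ low if $x\in L$, and high otherwise. Put $(s,D)=(-a_0,d)$ in the first case and $(s,D)=(a_1,K)$ in the second. In both cases,

$$
\frac{ns^2}{2\sigma^2}=(1-\gamma)^2\ln D .
$$

The new distribution is $\theta'=\theta+\tau(\mathbf e_x-\theta)$ with $\tau=s/(W+s)$. For large $n$, $|\tau|\le|s|/(1-4\eta)$. Since $\tau\to0$ and the $r_i$ are bounded, (2) gives

$$
\begin{aligned}
\ln\frac{P_{\theta'}(t)}{P_\theta(t)}
&\ge\tau Z(x)-(1+o(1))\frac{\tau^2V(x)}2\\
&\ge-O\bigl((\ln D)^{3/4}\bigr)-(1+o(1))\frac{(1+\gamma/2)(1-\gamma)^2}{(1-4\eta)^2}\ln D\\
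&\ge-(1-\gamma)\ln D .
\end{aligned}
$$

The last inequality holds for large $n$ because $(1+\gamma/2)(1-\gamma)\le1-\gamma/2<(1-4\eta)^2$ and $D\ge K\to\infty$.

The prior ratio $\Pr(w')/\Pr(w)$ is at least $\eta d/M$ when $x$ is lowered, and at least $\eta$ when it is raised. The joint probability ratio is therefore at least $\eta d^\gamma/M$ or $\eta K^{\gamma-1}$, respectively. As $K\le M\le d$, both cases give

$$
\Pr(w',t)\ge\frac{\eta K^\gamma}{M}\Pr(w,t). \tag{8}
$$

**Step 4: counting.** Let $\mathcal E$ be the set of typical pairs without a mistake. If $(w,t)\in\mathcal E$, then $x$ is the only mistake of $(w',t)$. So $(w',t)$ determines $x$, and resetting $x$ to the middle level recovers $w$. The map $(w,t,x)\mapsto(w',t)$ is therefore injective. Summing (8) over $\mathcal E$ and all flexible values yields

$$
1\ge\frac{\gamma M}{4}\cdot\frac{\eta K^\gamma}{M}\Pr(\mathcal E).
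$$

Hence $\Pr(\mathcal E)=o(1)$. By Steps 1 and 2, the error is at least $(1-2\gamma)\rho$ with high probability over the random dataset. Some fixed dataset has at least this failure probability. ∎

**The second claim of Corollary 4.1.** If $d\ge\sqrt n$, then $b=a_0$ for large $n$, so low values are absent. By (7), high values have frequency at least $(1-2\gamma)(\alpha_0+\alpha_1)$. Apply Steps 2–4 to the protocol's own list. Any mistake is then a failure of the listing task. ∎

## Appendix B: Proof of Theorem 4.1

Write $\Delta(x)=|\tilde f(x)-f(x)|$. Put $y_x=(1+\gamma/2)\alpha_1$ for $x\in H$ and $y_x=(1+\gamma/2)\alpha_0$ otherwise. We first prove that

$$
\Xi:=\sum_x\Delta(x)\mathbf 1\{\Delta(x)>y_x\}\quad\text{satisfies}\quad E\,\Xi=o(\alpha_0). \tag{9}
$$

At most $(\ln d)^{1/4}$ values have frequency above $(\ln d)^{-1/4}$. Each has $E\Delta(x)=O(n^{-1/2})$ by the variance bound, so together they contribute $o(\alpha_0)$.

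Every other value has $f(x)=o(1)$. By (3), $\Pr(\Delta(x)\ge y)\le2e^{-\psi(y)}$, where

$$
\psi(y)=\frac{ny^2}{2(1+o(1))\sigma^2+C_0y}.
$$

Put $D=K$ for $x\in H$ and $D=d$ otherwise. For large $n$, $\psi(y_x)\ge(1+\gamma/2)\ln D$. Since $\psi(y)/y$ is increasing, integrating the tail gives

$$
E\bigl[\Delta(x)\mathbf 1\{\Delta(x)>y_x\}\bigr]\le2y_x\Bigl(1+\frac1{\psi(y_x)}\Bigr)e^{-\psi(y_x)}=O\bigl(\alpha_0D^{-1-\gamma/2}\bigr).
$$

There are at most $K/\eta$ values in $H$ and at most $d$ outside it. This proves (9).

Now consider three cases.

- If $x\in H$, then $\Delta(x)\le(1+\gamma/2)\alpha_1+\Xi$.
- If $x\in L\setminus H$, then $\Delta(x)\ge(1+\gamma-\eta)\alpha_0>y_x$, so $\alpha_0<\Delta(x)\le\Xi$.
- If $x\notin L$, then $0\le f(x)\le2(1+\gamma)\rho+\Xi$. For $x\in H$ this follows from the first case, and otherwise from the definition of $H$.

Thus (5) has maximum error at most $(1+2\gamma)\rho+\Xi$, which proves the loss bound. By Markov's inequality, $\Xi\le\gamma\rho$ with high probability. The three cases then give (C), (A) and (B), respectively. ∎

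## Appendix C: Proof of Theorem 5.1 for $d\ge n^C$

Call $x$ *frequent* if $f(x)\ge(1+\gamma)\alpha_0$. This includes every value required by (B). There are at most $1/\alpha_0$ frequent values. We first show that all of them become candidates.

**Buckets.** An *intruder* of $x$ is a client holding some $x'\ne x$ with $g(x')=g(x)$. By Markov's inequality, $x$ has more than $\eta\alpha_0n$ intruders with probability at most $2/(G\eta\alpha_0)$. The probability that this happens for any frequent value is $O(1/\ln n)$. Fix a $g$ for which it does not.

**Groups.** Let $\nu=n/R$. Call a code group *good* for a frequent $x$ if it contains

- at most $\nu$ clients,
- at most $\eta\alpha_0\nu$ intruders of $x$, and
- at least $(1+0.9\gamma)\alpha_0\nu$ holders of $x$.

Each bound is separated from the corresponding expectation by a constant factor. If a fixed set of $\lceil\delta R/6\rceil$ groups all violate the same bound, their combined count deviates by that factor. Chernoff's inequality bounds this probability by $e^{-\Omega(n\alpha_0)}$.

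There are at most $2^R$ such sets, and $R+\ln n=o(n\alpha_0)$. So with high probability, every frequent value has at most $\delta R/2$ bad groups. Fix such an assignment of the clients.

**Symbols.** Consider a good group and the threshold $(1+\gamma/2)\alpha_0\nu$. By (6),

$$
\frac{\nu\alpha_0^2}{2\sigma^2}=\frac{\ln d}{R}\ge\frac{\ln Q}{1+\eta}.
$$

A wrong symbol in bucket $g(x)$ is held only by intruders. By (3), its estimated count reaches the threshold with probability at most

$$
2\exp\Bigl(-(1-o(1))(1+\gamma/2-\eta)^2\frac{\ln Q}{1+\eta}\Bigr)\le2Q^{-1-\gamma/2}.
$$

The correct symbol has mean at least $0.4\gamma\alpha_0\nu$ above the threshold and variance $O(\nu)$. By Chebyshev's inequality, it fails to exceed the threshold with probability $O(1/\ln Q)$, where the constant does not depend on $Q$. Choose $Q$ so large that a good group selects a wrong symbol with probability at most $\delta/4$.

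The groups' reports are independent. By Hoeffding's inequality, more than $\delta R/2$ good groups err with probability at most $e^{-\delta^2R/8}$. By (6), this is at most $n^{-2}$ when $C$ is large enough. Hence, with high probability, every frequent value has at most $\delta R$ wrong symbols. At most a fraction $\delta$ of its bits are then wrong, and it is decoded correctly.

**Checking.** The candidates are independent of $g_1$ and $g_2$. For one candidate, the probability that other values add frequency more than $\eta\alpha_0$ to both of its check buckets is at most $(2/(G\eta\alpha_0))^2$. Summing over at most $G$ candidates gives $O(1/\ln n)$.

Over the random group assignment and reports, each $S^{(a)}(v)/(\eta n)$ is an average of $n$ independent bounded variables. Its mean is the frequency of bucket $v$. By Hoeffding's inequality, all $2G$ estimates are within $O(\sqrt{\ln n/n})$ of their means with high probability. This is at most $\eta\alpha_0$ when $C$ is large enough.

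All candidates therefore satisfy $|\tilde f(x)-f(x)|\le2\eta\alpha_0$ with high probability. Conditions (A), (B) and (C) follow.

**Cost.** The sketches have $RGQ+2G=O(n\log n)$ domain elements in total, so Lemma 4.1 evaluates them in time $\tilde O(n)$. Decoding is stopped at its linear time bound. Decoding and checking thus take $\tilde O(G\log d)=\tilde O(n)$ time. A report and its group number occupy $O(\log n)$ bits. ∎

## Appendix D: Proof of Theorem 5.1 for $n<d<n^C$

For large $n$, we have $K=1/\alpha_0$ and $R=O(\log n)$. Put $\phi=2(1+\gamma)\rho$. We use the identities

$$
\frac{\lambda\alpha_0n}{R}=2\ell,\qquad \frac{\lambda^2\sigma^2n}{2R}=\ell .
$$

With high probability, the bijection and the assignment to rounds have these properties:

1. Every round has $(1+o(1))n/R$ clients.
2. Every $x\notin H$ has at most $2\eta\alpha_0n/R$ holders in each round.
3. Every $x$ with $f(x)\ge\phi$ has at least $(1-\eta)\phi n/R$ holders in each round.
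4. For every $x\in H$, the other values in its bucket have total frequency at most $\eta\alpha_0$.

The first three follow from Chernoff's inequality, since at most $n$ values occur and $n\alpha_0/R=n^{1/2-o(1)}$. By Markov's inequality, the fourth fails with probability at most $|H|/(G\eta\alpha_0)=O(1/\ln d)$. Fix a bijection and an assignment with these properties, and analyze the protocol without its abort rule.

**Condition (A) and the cost.** Let $\Phi_j$ be the total weight after round $j$, excluding members of $H$ whose cells in that round are singletons. Put $\Phi_0=d$. Once excluded, a value remains excluded.

Call a cell *loaded* if more than $2\eta\alpha_0n/R$ clients of the current round hold a value in it. By (4), the multiplier of an unloaded cell has conditional expectation at most

$$
\exp\bigl(4\eta\ell+(1+o(1))\ell-(1+5\eta)\ell\bigr)\le1 .
$$

At most $1/(\eta\alpha_0)$ cells are loaded. A loaded singleton is excluded, by property 2. Any other loaded cell has total weight at most $Rd\alpha_0$ after the update. Hence

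$$
E[\Phi_j\mid\text{past}]\le\Phi_{j-1}+Rd/\eta .
$$

It follows that $E\Phi_j=O(dR^2)$ for all $j\le R$. By Markov's inequality and a union bound, with high probability,

$$
\Phi_j\le dR^4<d^{1+\eta}\quad\text{for all }j. \tag{10}
$$

On this event, every value of final weight at least $d^{1+\eta}$ is a singleton in $H$. This proves (A).

The cells split in round $j$ at any one dyadic depth are disjoint. Each contributes more than $d\alpha_0$ to $\Phi_{j-1}$. So (10) allows at most $R^4\log_2d/\alpha_0=\tilde O(\sqrt n)$ splits per round, and the protocol does not abort. With the abort rule in place, Lemma 4.1 bounds the time by $\tilde O(n)$ on every run. Each report has $O(\log n)$ bits.

**Condition (B).** Fix $x$ with $f(x)\ge\phi$. Let $S_j^0$ be the estimated count of a cell with exactly $\lceil(1-\eta)\phi n/R\rceil$ holders among the clients of round $j$. By property 3 and $q>p$, the count $S_j(\mathrm{cell}_j(x))$ stochastically dominates $S_j^0$, conditionally on the past.

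Put $U_j=\lambda S_j^0-(1+5\eta)\ell$ and $\kappa=\alpha_1/\alpha_0\le1$. Then $\kappa^2\ln d=\ln K$ and $\phi=(1+\gamma)(1+\kappa)\alpha_0$. Therefore

$$
E\,U_j\ge\bigl[2(1-\eta)(1+\gamma)(1+\kappa)-1-5\eta\bigr]\ell\ge(1+\eta+2\kappa+\gamma)\ell .
$$

By (4) and $\kappa\ge\kappa^2$,

$$
E\,e^{-\kappa U_j}\le\exp\bigl(-\kappa E\,U_j+(1+o(1))\kappa^2\ell\bigr)\le B,
$$

where $B=\exp\bigl(-\kappa(1+\eta)\ell-(1+\gamma/2)\kappa^2\ell\bigr)$ is bounded below by a positive constant.

Since $E\,U_j=O(1)$, inequality (4) also gives $Ee^{U_j}=O(1)$. The cap on the multiplier therefore costs little:

$$
E\,e^{-\kappa\min\{\ln R,\,U_j\}}\le B+\Pr(U_j>\ln R)\le B\bigl(1+O(1/R)\bigr).
$$

By stochastic domination, the same conditional bound holds for the actual multiplier of $x$ raised to the power $-\kappa$. Multiplying over the rounds and applying Markov's inequality gives

$$
\Pr\bigl(\text{final weight of }x<d^{1+\eta}\bigr)\le O(1)\,d^{\kappa(1+\eta)}B^R=O\bigl(K^{-1-\gamma/2}\bigr).
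$$

At most $1/\phi\le K$ values have frequency at least $\phi$. With high probability, all of them reach the threshold. By (10), they are singletons and are listed. This proves (B).

**Condition (C).** Fix $x\in H$, and expose the reports in the order of the rounds. Then $n\tilde f(x)$ is the sum of two terms. The first is the number of clients whose value shares the cell of $x$ in their round. By property 4, it lies between $nf(x)$ and $n(f(x)+\eta\alpha_0)$.

The second term is a martingale with bounded increments and total conditional variance at most

$$
(1+o(1))\sigma^2n+C_0n\bigl(f(x)+\eta\alpha_0\bigr).
$$

Bernstein's inequality for martingales gives it the tail bound (3). The part of the proof of (9) concerning $H$ uses only this tail bound and the variance bound, so it applies to the martingale divided by $n$. With high probability, every $x\in H$ therefore satisfies

$$
|\tilde f(x)-f(x)|\le(1+\gamma/2)\alpha_1+2\eta\alpha_0\le(1+2\gamma)\rho .
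$$

Together with (A), this proves (C). ∎
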